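# Mixture Proportion Estimation with Optimal Sample Complexity via Kernel Covariance Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixture proportion estimation (MPE) one observes samples from a mixture and from one of its components, and wants the weight of that component. Under a kernel separability condition with margin $\alpha$ and zero tolerance, Ramaswamy, Scott and Tewari obtained error of order $1/(\alpha\sqrt n)$, using a threshold tuned to unknown parameters. We show that this rate is not optimal. For every bounded kernel, a polynomial-time estimator that needs no such tuning has error $O(1/(\alpha\sqrt{n\log(1/\alpha)}))$. As the margin shrinks, consistent estimation is possible if and only if $n\alpha^2\log(1/\alpha)\to\infty$. If the separating function has oscillation $O(\alpha)$, the same estimator attains the minimax rate up to constants for all sample sizes and tolerances $\beta\le\alpha$. The main tool is a trimming procedure that estimates spectral moments of a covariance operator without fourth-moment comparison assumptions.

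## 1 Introduction

Let $F=(1-\kappa^*)G+\kappa^*H$. Given $n$ points from $F$ and $m$ points from $H$, MPE asks for $\kappa^*$. This number is the class prior in learning from positive and unlabelled data, and it also determines the flipping rates in learning with label noise.

Some assumption is needed for $\kappa^*$ to be identifiable. Ramaswamy et al. (2016) assume that a function in the unit ball of a reproducing kernel Hilbert space (RKHS) separates $G$ from $H$ with margin $\alpha$ and tolerance $\beta$. Write
$$n_\delta=\frac{\min(m,n)}{\log(1/\delta)},\qquad L_\alpha=\log(e/\alpha).$$
For $\beta\le\alpha$ and $\kappa^*$ bounded away from one, their best guarantee (their Theorem 13) is an error of order
$$\frac\beta\alpha+\frac1{\alpha\sqrt{n_\delta}}.\tag{1}$$
It requires $n_\delta\gtrsim\alpha^{-2}$ and a threshold of order $\alpha(1-\kappa^*)$. We know of no later work that improves (1) under this condition.

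We give a single estimator, depending only on the data, the kernel and $\delta$, with the following properties.

- It is never worse than (1), up to a constant.
- For $\beta=0$ it improves (1) by the factor $\sqrt{L_\alpha}$, with no further assumption. Its sample complexity for small constant error is of order $\alpha^{-2}/L_\alpha$, which we prove optimal.
- If the separating function has oscillation $O(\alpha)$, its error is of order
$$\frac\beta\alpha+\frac1{\alpha\sqrt{n_\delta}\,L_\alpha^{3/2}}+\frac1{\alpha^2n_\delta L_\alpha}.$$
For fixed $\delta$ and $m\ge n$, we prove that none of the three terms can be reduced.

Section 2 fixes notation. Section 3 introduces the operators on which the method rests, and Section 4 constructs the estimator. Section 5 states the upper and lower bounds, and Section 6 covers computation. Section 7 discusses other methods and Section 8 concludes. Complete proofs are in the supplementary material.

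## 2 Problem Setup and Notations

Let $G,H$ be distributions on $\mathcal X$ and let $\kappa^*\in[0,1)$. The two samples are independent and each is i.i.d. Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\mathcal H$. We write $Pf=\int f\,dP$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** The kernel $k$ and the pair $G,H$ are *separable with margin* $\alpha\in(0,1]$ *and tolerance* $\beta\ge0$ if some $h\in\mathcal H$ with $\|h\|\le1$ satisfies
$$Gh\le\inf h+\beta\le Hh-\alpha.$$
They are separable *with spread* $B$ if, in addition, $\sup h-\inf h\le B\alpha$.

The first part is the condition of Ramaswamy et al. (2016). As an example of the second, a multiple of the indicator of a set $S$ with $G(S)=0$ has spread $1/H(S)$.

Let $\mathcal K=\mathcal H\oplus\mathbb R$ and $\phi(x)=(k(x,\cdot),1)/\sqrt2$, so that $\|\phi(x)\|\le1$. For $f\in\mathcal K$ put $f(x)=\langle f,\phi(x)\rangle$. A *witness* is any $f\in\mathcal K$ with $\|f\|\le1$ and $Hf>0$. For a witness we write
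$$a=Hf,\qquad s^2=Hf^2,\qquad g=Gf^2,\qquad L=\log(e/a),$$
so that $a\le s\le1$. Under separability, $f=(h,-\inf h)/\sqrt2$ is a witness with
$$f(x)=\tfrac12(h(x)-\inf h)\in[0,1],\qquad Gf\le\beta/2,\qquad a\ge(\alpha+\beta)/2.\tag{2}$$

Finally, let $\Sigma_P=\int\phi\otimes\phi\,dP$, let $Q=F+H$, and let
$$M_\kappa=F-\kappa H=(1-\kappa^*)G+(\kappa^*-\kappa)H.$$

## 3 Covariance Operators of Valid Distributions

For $\kappa\le\kappa^*$ the measure $M_\kappa$ is nonnegative, so $\Sigma_{M_\kappa}\succeq0$. At $\kappa=\kappa^*$, a witness with $g=0$ lies in the null space of this operator. We will detect such a null vector without estimating it.

For now, suppose we have a *pilot sample* and an independent *fresh sample*, each with $N$ points from $F$ and $N$ from $H$. Let $\hat F,\hat H$ be the empirical distributions of the pilot sample.

Fix large absolute constants $C_0,j_0$. A *scale* is a pair of integers $(i,j)$ with $0\le i\le j$, $j\ge j_0$ and $C_0j\le N$. To each scale we attach
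$$u=C_0j/N,\qquad \rho=\max(4^{-i},u),\qquad R=\sqrt{u/\rho}\le1,\qquad \eta=R\rho,$$
$$A_\kappa=\Sigma_{\hat F}-\kappa\Sigma_{\hat H}+R(\Sigma_{\hat F}+\Sigma_{\hat H}+\rho I),\qquad \bar\kappa=\max\{\kappa\in[0,1]:A_\kappa\succeq0\}.$$
The indices $i$ and $j$ are guesses for $\log_2(1/s)$ and $\log_2(1/a)$.

**Lemma 2.** With probability at least $0.95$, for all scales and all $\kappa\in[0,1]$,
$$\Sigma_{M_\kappa}+\tfrac R2(\Sigma_Q+\rho I)\preceq A_\kappa\preceq\Sigma_{M_\kappa}+\tfrac{3R}2(\Sigma_Q+\rho I).$$

We denote this event by $\mathcal E$.

**Proposition 3.** Assume $\mathcal E$. At every scale $\bar\kappa\ge\kappa^*$, and every witness with $s^2\le\rho$ satisfies
$$\langle f,A_\kappa f\rangle\le(\kappa^*-\kappa)s^2+3g+5\eta,\qquad \bar\kappa-\kappa^*\le\frac{3g+5\eta}{s^2}.$$

To improve on $\bar\kappa$, we use $A_\kappa$ as a preconditioner. When it is positive definite, define
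$$\psi(x)=\sqrt R\,A_\kappa^{-1/2}\phi(x),\qquad \mu=\int\psi\,dH,\qquad \Gamma_\omega=\frac1R\int\omega\,\psi\otimes\psi\,dM_\kappa.$$
Here $\omega:\mathcal X\to\{0,1\}$ marks the points that are kept. Put $D=2/\rho$ and $\nu=M_\kappa/R+Q/2$. Under $\mathcal E$ and for $\kappa\le\kappa^*$, Lemma 2 gives
$$\|\psi(x)\|^2\le D,\qquad \int\psi\otimes\psi\,d\nu\preceq I,\qquad 0\preceq\Gamma_\omega\preceq I,\qquad\|\mu\|\le\sqrt2.\tag{3}$$

The quantity we estimate is the resolvent form
$$\Psi=\langle\mu,(\Gamma_\omega+\ell^{-2}I)^{-1}\mu\rangle,$$
where $\ell$ is a positive integer.

**Proposition 4.** Assume $\mathcal E$ and $\kappa\le\kappa^*$. For every $\omega$ and every witness,
$$\frac{Ra^2}{M_\kappa f^2+\ell^{-2}\langle f,A_\kappa f\rangle}\le\Psi\le\frac R{\kappa^*-\kappa}+2\ell^2H(1-\omega).$$

Thus a large $\Psi$ certifies that $\kappa$ is close to $\kappa^*$, as long as little mass is deleted. The factor $\ell^{-2}$ on the left is the source of the gain over (1).

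## 4 Mixture Proportion Estimation by Trimmed Moments

We approximate the resolvent by a polynomial and estimate the moments $\langle\mu,\Gamma_\omega^p\mu\rangle$. The difficulty is that the functions $\langle\Gamma_\omega^p\mu,\psi(\cdot)\rangle$ may have tall spikes, which make these estimates noisy. Deleting a spike changes the operator and may create another one. We show that geometrically increasing deletion thresholds make this process settle.

Consider a scale with $\rho\le2^{-j}$, and set
$$J=\lfloor j/16\rfloor,\qquad\ell=\lfloor J/14\rfloor,\qquad\theta=10^{-3},\qquad\tau_t=4^J16^t.$$
From the fresh sample take $J+1$ disjoint blocks, each with $N'=\lceil2/u\rceil$ points from each distribution. They fit because $(J+1)N'\le3N/C_0$. Let $F_t,H_t$ be the empirical distributions of block $t$. Note that
$$N'\ge D/R^2,\qquad D\ge2^{16J}.\tag{4}$$

For $U=(U^0,\dots,U^{\ell-1})\in\mathcal K^\ell$, write $U(x)=(\langle U^p,\psi(x)\rangle)_p\in\mathbb R^\ell$, with Euclidean length $|U(x)|$. Start from $U_0=0$ and $\omega_0\equiv1$, and for $t=1,\dots,J$ put
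$$\begin{aligned}
U_t^0&=\theta\int\psi\,dH_t,\\
U_t^p&=\frac\theta R\int\omega_{t-1}\langle U_{t-1}^{p-1},\psi\rangle\,\psi\,d(F_t-\kappa H_t)\qquad(1\le p<\ell),\\
\omega_t(x)&=\omega_{t-1}(x)\,\mathbf 1\{|U_t(x)|\le\tau_t\}.
\end{aligned}\tag{5}$$
The moment estimates are $\hat m_p=\theta^{-p-1}\int\langle U_J^p,\psi\rangle\,dH_{J+1}$.

**Lemma 5.** Condition on a pilot sample in $\mathcal E$, and let $\kappa\le\kappa^*$. Then $\mathbf E\,H(1-\omega_J)\le16^{-J}$, and for every $p<\ell$,
$$\Big(\mathbf E\big(\hat m_p-\langle\mu,\Gamma_{\omega_J}^p\mu\rangle\big)^2\Big)^{1/2}\le4\,\theta^{-\ell}4^{-J}.$$

**Lemma 6.** There is an explicit polynomial $q(x)=\sum_{p<\ell}q_px^p$ with $\sum_p|q_p|\le12^\ell$ and $\frac23\le(x+\ell^{-2})q(x)\le\frac43$ on $[0,1]$.

Set $\hat\Psi=\sum_pq_p\hat m_p$. The *base estimator* is the smallest of the following candidates.

1. The largest $\kappa\in[0,1]$ such that $\int\phi\,d(\hat F-\kappa\hat H)$ is within $8/\sqrt N$ of the convex cone generated by $\phi(\operatorname{supp}\hat F)$. Call it $\hat\kappa_0$. This is a variant of the value thresholding estimator of Ramaswamy et al. (2016).
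2. The value $\bar\kappa$, for every scale.
3. The value $\kappa+2R/\hat\Psi$, for every scale with $\rho\le2^{-j}$ and every grid point
$$\kappa=\max(0,\bar\kappa-t\,4^i\eta/j^2),\qquad t=0,\dots,32j^2,$$
at which $A_\kappa$ is positive definite and $\hat\Psi\ge j^{-3}$.

For the final estimator, let $r_\delta$ be the smallest odd integer that is at least $8\log(1/\delta)$, and let $N=\lfloor\min(m,n)/(2r_\delta)\rfloor$. Then $\hat\kappa$ is the median of $r_\delta$ base estimates computed on disjoint data. If $N=0$, put $\hat\kappa=1$.

## 5 Convergence and Optimality of the Estimator

The first result needs no separability, and its last two parts allow witnesses that change sign.

**Theorem 7.** Let $\delta\in(0,1/4]$. With probability at least $1-\delta$ we have $\hat\kappa\ge\kappa^*$ and, for all witnesses simultaneously,
$$\hat\kappa-\kappa^*\le(1-\kappa^*)\frac{Gf}a+\frac C{a\sqrt{n_\delta}}\qquad\text{if }f\ge0,\tag{6}$$
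$$\hat\kappa-\kappa^*\le C\left(\frac g{s^2}+\frac1s\sqrt{\frac L{n_\delta}}+\frac L{s^2n_\delta}\right),\tag{7}$$
$$\hat\kappa-\kappa^*\le C\left(\frac g{a^2}+\frac s{a^2\sqrt{n_\delta}\,L^{3/2}}+\frac1{a^2n_\delta L}\right).\tag{8}$$

Bound (7) is best when $s$ is large, and (8) when $s$ is small. Together they give our main theorem.

**Theorem 8.** Let $k,G,H$ be separable with margin $\alpha$ and tolerance $\beta$, and let $\delta\in(0,1/4]$. For all $m,n$, with probability at least $1-\delta$,
$$0\le\hat\kappa-\kappa^*\le\min\left\{\frac{(1-\kappa^*)\beta}{\alpha+\beta}+\frac C{\alpha\sqrt{n_\delta}},\ \ \frac{C\beta}{\alpha^2}+\frac C{\alpha\sqrt{n_\delta L_\alpha}}\right\}.$$
If they are separable with spread $B$, then on the same event
$$\hat\kappa-\kappa^*\le C\left(\frac{B\beta}\alpha+\frac{\sqrt B}{\alpha\sqrt{n_\delta}\,L_\alpha^{3/2}}+\frac1{\alpha^2n_\delta L_\alpha}\right).$$

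**Theorem 9.** There are absolute constants $\alpha_0,B_0,c>0$ with the following property. For $\alpha\le\alpha_0$ and $0\le\beta\le\alpha$, there is a finite set $\mathcal X$, with kernel $k(x,y)=\mathbf 1\{x=y\}$, such that for all $m,n$ and every estimator $\tilde\kappa$,
$$\sup\Pr\left(|\tilde\kappa-\kappa^*|\ge c\min\left\{1,\ \frac\beta\alpha+\frac1{\alpha\sqrt n\,L_\alpha^{3/2}}+\frac1{\alpha^2nL_\alpha}\right\}\right)\ge\frac13.$$
The supremum is over $\kappa^*\le2/3$ and pairs $G,H$ separable with margin $\alpha$, tolerance $\beta$ and spread $B_0$.

**Corollary 10.** Let $m\ge n$ and $\alpha\le\alpha_0$, and consider the worst case over kernels and separable distributions.

1. For $\beta=0$ and unrestricted spread, consistent estimation along a sequence $(\alpha,n)$ is possible if and only if $n\alpha^2L_\alpha\to\infty$.
2. For $\beta\le\alpha$ and any fixed spread $B\ge B_0$, the minimax error at confidence $3/4$ equals the minimum in Theorem 9, up to factors depending only on $B$.

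*Proof.* Combine Theorems 8 and 9. Let $\delta\to0$ slowly for the first part, and take $\delta=1/4$ for the second. ∎

**Remark.** Let $k$ be universal on a compact metric space, and assume only irreducibility, that is, $\inf_SG(S)/H(S)=0$. Approximating indicators in $L^2(G+H)$ gives witnesses with arbitrarily small $g/s^2$. By (7), $\hat\kappa$ is then consistent when $\delta\to0$ slowly, even if no anchor set exists.

## 6 The Algorithm

All vectors in Section 4 lie in the span of the embedded sample, and $A_\kappa$ equals $\eta I$ on the orthogonal complement. The estimator therefore depends only on the Gram matrix.

The candidate $\hat\kappa_0$ solves one convex program. There are $O(N^2)$ scales, and each $\bar\kappa$ comes from a generalized eigenvalue problem. Each grid point needs one matrix inverse square root and one run of (5), in which $\omega_t$ is evaluated only at sample points. The total cost is polynomial in $m+n$. We have not optimized the constants, and with the present ones the third family of candidates is of theoretical interest only.

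## 7 Other Methods for Mixture Proportion Estimation

Blanchard et al. (2010) give a consistent estimator under irreducibility and show that convergence can be arbitrarily slow. Scott (2015) obtains a root-$n$ rate, up to a logarithm, under an anchor set condition. Both estimators search over classes of sets.

Ramaswamy et al. (2016) introduced separability and the distance from a reconstructed mean embedding to the valid embeddings. Bound (6) is their argument with an observable threshold. The improvement in rate comes from (7) and (8).

Garg et al. (2021) prove a root-$n$ bound for a given scoring function with a pure top bin. Their bound does not include the cost of finding that function, which is the cost studied here. Zhu et al. (2023) and Hirose et al. (2026) work under other identifiability conditions. Inouzhe Valdes (2026) uses trimmed kernel witnesses to certify total-variation contamination, a different target, under a two-sample counterpart of separability.

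Our tools have several precedents outside MPE.

- Squares of RKHS functions and covariance embeddings are developed by Marteau-Ferey et al. (2020) and Bach (2023).
- Kong and Valiant (2018) estimate quadratic forms of an inverse covariance by polynomial approximation and moment estimates, and we borrow this plan. For unknown covariance, their data are linear images of independent coordinates with bounded fourth moments. Lemma 5 is what lets us treat arbitrary distributions.
- Carpentier et al. (2021) found the exponent $3/2$ for the smallest mean in a Gaussian sequence, by inverting Chebyshev tests.
- A logarithmic saving in sample size is known for support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019).

Theorem 9 adapts the moment matching used in these last works, which goes back to Lepski et al. (1999).

## 8 Conclusion

Under kernel separability with zero tolerance, MPE needs order $\alpha^{-2}/\log(1/\alpha)$ samples, and an efficient estimator attains this without knowing $\alpha$. For bounded spread we have determined the whole minimax rate.

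For unrestricted spread a gap remains. When $\beta=0$ and $n$ is large, our upper and lower bounds differ by a factor $L_\alpha$. For general $\beta\le\alpha$ they differ by at most $L_\alpha^{3/2}$.

## References

- Bach, F. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023.
- Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.
- Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.
- Garg, S., Wu, Y., Smola, A., Balakrishnan, S., and Lipton, Z. Mixture proportion estimation and PU learning: a modern approach. *NeurIPS*, 2021.
- Hirose, Y., Narahara, A., and Kanamori, T. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191, 2026.
- Inouzhe Valdes, H. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.
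- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- Marteau-Ferey, U., Bach, F., and Rudi, A. Non-parametric models for non-negative functions. *NeurIPS*, 2020.
- Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- Ramaswamy, H., Scott, C., and Tewari, A. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.
- Scott, C. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.
- Valiant, G. and Valiant, P. Estimating the unseen. *STOC*, 2011.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
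- Zhu, Y., et al. Mixture proportion estimation beyond irreducibility. *ICML*, 2023.

# Supplementary Material

## A Proofs of Lemma 2 and Propositions 3 and 4

We use the following inequality (Minsker, 2017, Section 3). Let $Z_r$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|Z_r\|\le b$, and let $V=\sum_r\mathbf EZ_r^2$. For $t\ge\|V\|^{1/2}+b/3$,
$$\Pr\Big(\Big\|\sum_rZ_r\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2}{2\|V\|+2bt/3}\Big).$$

*Proof of Lemma 2.* Fix a scale and $P\in\{F,H\}$. Put $W=\Sigma_Q+\rho I$, and let $y_r=W^{-1/2}\phi(x_r)$ for the pilot points $x_r$ drawn from $P$. Then $\|y_r\|^2\le1/\rho$ and $\mathbf E\,y_r\otimes y_r\preceq I$.

For $Z_r=(y_r\otimes y_r-\mathbf E\,y_r\otimes y_r)/N$ we may take $b=1/(N\rho)=R^2/(C_0j)$, and we have $V\preceq b\,\mathbf E\,y_1\otimes y_1$. Append to each $Z_r$ one extra diagonal entry $\pm\sqrt{b/N}$ with an independent sign. This preserves $\|Z_r\|\le b$, and gives $\|V\|=b$ and $\operatorname{tr}V/\|V\|\le1+4^j$.

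Taking $t=R/10$ shows that
$$-\tfrac R{10}W\preceq\Sigma_{\hat P}-\Sigma_P\preceq\tfrac R{10}W,$$
except with probability $14(1+4^j)e^{-C_0j/210}$. For large $C_0$ these probabilities sum to at most $0.05$ over all $i,j,P$. On the remaining event, $A_\kappa-\Sigma_{M_\kappa}-RW$ lies between $\pm\frac25RW$. ∎

*Proof of Proposition 3.* Lemma 2 gives $A_{\kappa^*}\succeq0$, so $\bar\kappa\ge\kappa^*$. Since $Qf^2\le g+2s^2$, it also gives
$$\langle f,A_\kappa f\rangle\le g+(\kappa^*-\kappa)s^2+\tfrac{3R}2(g+3\rho).$$
This implies the first inequality. The second follows from $A_{\bar\kappa}\succeq0$. ∎

*Proof of Proposition 4.* We have
$$\Psi=\sup_{v\ne0}\frac{\langle\mu,v\rangle^2}{\langle v,\Gamma_\omega v\rangle+\ell^{-2}\|v\|^2}.$$
For the lower bound take $v=A_\kappa^{1/2}f/\sqrt R$, so that $\langle v,\psi(x)\rangle=f(x)$.

For the upper bound, split $\langle\mu,v\rangle$ according to the value of $\omega$. Using $M_\kappa\ge(\kappa^*-\kappa)H$ and (3),
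$$|\langle\mu,v\rangle|\le\Big(\frac R{\kappa^*-\kappa}\Big)^{1/2}\langle v,\Gamma_\omega v\rangle^{1/2}+\big(2H(1-\omega)\big)^{1/2}\|v\|.$$
Now apply Cauchy–Schwarz. For $\kappa=\kappa^*$ the upper bound is infinite. ∎

## B Proofs of Lemmas 5 and 6

Here (3) and (4) hold, and expectations are over the fresh sample. For a random function $y$, put $\|y\|_p=(\mathbf E\int|y|^p\,d\nu)^{1/p}$. For a random $U\in\mathcal K^\ell$, put $[U]=(\mathbf E\|U\|^2)^{1/2}$, and let $\|U\|_p$ refer to the function $x\mapsto U(x)$. By (3), $\|U\|_2\le[U]$. We repeatedly use $Q\le2\nu$.

The first step shows that sampling noise does not amplify fourth moments by more than a constant.

**Lemma 11.** Let $P\in\{F,H\}$, and let $P'$ be the empirical distribution of $N'$ points from $P$. Fix a bounded $y:\mathcal X\to\mathbb R^\ell$ and an operator $\Gamma$ on $\mathcal K$ with $\|\Gamma\|\le1$. Put $K(x',x)=\langle\psi(x'),\Gamma\psi(x)\rangle$ and
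$$z(x')=R^{-1}\int K(x',x)y(x)\,d(P'-P)(x).$$
Then $\|z\|_4^4\le22\,P|y|^4$.

*Proof.* By (3), $|K|\le D$, and $\int K^2d\nu\le D$ in either variable. Independent centred vectors satisfy
$$\mathbf E\Big|\sum X_r\Big|^4\le3\Big(\sum\mathbf E|X_r|^2\Big)^2+\sum\mathbf E|X_r|^4.$$
Using (4), $R\le1$ and then Cauchy–Schwarz,
$$\mathbf E|z(x')|^4\le\frac3{D^2}\Big(\int K^2|y|^2dP\Big)^2+\frac{16}{D^3}\int K^4|y|^4dP\le\frac{22}D\int K^2|y|^4dP.$$
Integrate over $x'$ with respect to $\nu$. ∎

*Proof of Lemma 5.*

**Step 1: decomposition.** For $y:\mathcal X\to\mathbb R^\ell$, define $\Phi y\in\mathcal K^\ell$ by
$$(\Phi y)^0=0,\qquad(\Phi y)^p=\frac\theta R\int y^{p-1}\psi\,dM_\kappa.$$
Since $0\le M_\kappa/R\le\nu$, (3) gives $[\Phi y]\le\theta\|y\|_2$. For $U\in\mathcal K^\ell$ we have $\Phi(\omega U)=\theta S\Gamma_\omega U$, where $\Gamma_\omega$ acts on each coordinate and $S$ shifts coordinates up by one.

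With $v_0=(\theta\mu,0,\dots,0)$, recursion (5) reads
$$U_t=v_0+\Phi(\omega_{t-1}U_{t-1})+\xi_t,$$
where $\xi_t$ is centred given the earlier blocks. We propagate each noise term using only the deletions made before it was drawn. Define
$$Y_{r,t}=(\theta S\Gamma_{\omega_{r-1}})^{t-r}\xi_r,\qquad Z_t=\sum_{r=1}^tY_{r,t},\qquad V_t=U_t-Z_t,$$
$$\zeta_t(x)=\sum_{r=1}^t(\omega_{r-1}-\omega_t)(x)\,Y_{r,t}(x).$$
Subtracting the recursion for $Z_t$ from that for $U_t$ gives
$$V_{t+1}=v_0+\Phi(\omega_tV_t-\zeta_t),\qquad V_0=0,\quad\zeta_0=0.\tag{9}$$
We also use (9) to define $V_{J+1}$.

The noise $\xi_r$ is a sum of three empirical fluctuations: one in coordinate $0$, and one each from $F_r$ and $H_r$ in the other coordinates. Apply Lemma 11 to each, conditionally on the blocks before $r$ and with $\Gamma=\Gamma_{\omega_{r-1}}^{t-r}$. Since $44^{1/4}<3$,
$$\|Y_{r,t}\|_4\le\theta^{t-r+1}\big(3+6\|\omega_{r-1}U_{r-1}\|_4\big).\tag{10}$$

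**Step 2: the deletions settle.** Put $\gamma_t=2^{J+t}$, so that $\tau_t=4^t\gamma_t^2$. We prove by induction that
$$[V_t-V_{t-1}]\le4^{-t}\qquad(1\le t\le J+1),\tag{11}$$
and that for $1\le t\le J$,
$$\|Z_t\|_4\le\gamma_t,\quad\|\omega_tV_t\|_4\le4\gamma_t,\quad\|\omega_{t-1}-\omega_t\|_4\le\frac{4^{1-t}}{\gamma_t},\quad\|\zeta_t\|_2\le4^{-t}.\tag{12}$$

Bound (11) holds at $t=1$ because $V_1=v_0$. Assume (11) up to $t$ and (12) below $t$. For $r\le t$ we have $\|\omega_{r-1}U_{r-1}\|_4\le5\gamma_{r-1}$, so (10) gives
$$\|Y_{r,t}\|_4\le18\,\theta^{t-r+1}\gamma_r.$$
Summing over $r$ gives $\|Z_t\|_4\le\gamma_t$.

Consider the function
$$y_t=\omega_{t-1}|V_{t-1}|+|Z_t|+\min(|V_t-V_{t-1}|,\tau_t).$$
Its last term has fourth power at most $\tau_t^2|V_t-V_{t-1}|^2$. Therefore
$$\|y_t\|_4\le4\gamma_{t-1}+\gamma_t+(\tau_t4^{-t})^{1/2}=4\gamma_t.$$
Moreover, pointwise,
$$\omega_t|V_t|\le y_t,\qquad\tau_t(\omega_{t-1}-\omega_t)\le y_t.$$
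Where $|V_t-V_{t-1}|\le\tau_t$, both follow from the triangle inequality and the definition of $\omega_t$. Elsewhere $y_t\ge\tau_t+|Z_t|$, and both follow from $\omega_t|U_t|\le\tau_t$. This proves the second and third bounds in (12).

Summing the third bound gives
$$\|\omega_{r-1}-\omega_t\|_4\le5\cdot4^{-r}/\gamma_r.\tag{13}$$
Hölder's inequality, which needs no independence, now gives
$$\|\zeta_t\|_2\le90\sum_{r\le t}\theta^{t-r+1}4^{-r}\le4^{-t},$$
$$\|(\omega_{t-1}-\omega_t)V_{t-1}\|_2\le\frac{4^{1-t}}{\gamma_t}\cdot4\gamma_{t-1}=8\cdot4^{-t}.$$
Finally, (9) implies
$$V_{t+1}-V_t=\Phi\big(\omega_t(V_t-V_{t-1})-(\omega_{t-1}-\omega_t)V_{t-1}-\zeta_t+\zeta_{t-1}\big).$$
Hence $[V_{t+1}-V_t]\le14\,\theta\,4^{-t}\le4^{-t-1}$, which completes the induction.

**Step 3: the estimates.** Taking $r=1$ in (13),
$$\mathbf E\,H(1-\omega_J)\le2(5/8)^416^{-J}\le16^{-J}.$$

Let $V_*$ have coordinates $\theta^{p+1}\Gamma_{\omega_J}^p\mu$. Then $V_*=v_0+\Phi(\omega_JV_*)$, so
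$$V_J-V_*=(V_J-V_{J+1})+\Phi\big(\omega_J(V_J-V_*)-\zeta_J\big).$$
By (11) and (12), $[V_J-V_*]\le4^{-J}$. Now write
$$\theta^{p+1}\big(\hat m_p-\langle\mu,\Gamma_{\omega_J}^p\mu\rangle\big)=\langle\mu,V_J^p-V_*^p\rangle+\langle\mu,Z_J^p\rangle+\int\langle U_J^p,\psi\rangle\,d(H_{J+1}-H).$$
We bound the root mean square of each term. The first is at most $\sqrt2\,4^{-J}$.

For the second, each $\langle\mu,Y_{r,J}^p\rangle$ is either zero or equal to $\theta^{J-r}\langle v,\xi_r^{p-J+r}\rangle$, where $v=\Gamma_{\omega_{r-1}}^{J-r}\mu$. This vector is determined before block $r$, and $\|v\|\le\sqrt2$. Since $\omega_{r-1}|U_{r-1}|\le\tau_J$, the conditional variance of the inner product is at most
$$\frac{\theta^2\tau_J^2}{R^2N'}\int\langle v,\psi\rangle^2dQ\le\frac{4\theta^2\tau_J^2}D.$$
By (4), $\tau_J/\sqrt D\le4^{-J}$. Summing over $r$ bounds the second term by $4^{-J}$.

The third term uses an independent block, so it is at most
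$$\big(\mathbf E\,H|U_J|^2/N'\big)^{1/2}\le\big(\sqrt2\,[V_J]+2^{1/4}\|Z_J\|_4\big)/\sqrt D\le4^{-J}.$$
Adding the three bounds proves the lemma. ∎

*Proof of Lemma 6.* Let $T_\ell$ be the Chebyshev polynomial, let $z=\ell^{-2}$, and put
$$q(x)=\frac{1-T_\ell(1-2x)/T_\ell(1+2z)}{x+z}.$$
The numerator vanishes at $-z$, so $q$ is a polynomial of degree $\ell-1$. On $[0,1]$ we have $|T_\ell(1-2x)|\le1$, while $T_\ell(1+2z)\ge1+2z\ell^2=3$. This gives the two-sided bound.

The coefficients of $T_\ell(1-2x)$ alternate in sign, so their absolute sum is $T_\ell(3)\le6^\ell$. The same bound holds for the numerator. Dividing by $x+z$, with $z\le1$, multiplies this sum by at most $\ell\le2^\ell$. ∎

## C Proof of Theorem 7

We show that the base estimator satisfies the claims, with $N$ in place of $n_\delta$, with probability at least $3/4$. The claims place the estimate in a deterministic interval. By Hoeffding's inequality, the median leaves that interval with probability at most $e^{-r_\delta/8}\le\delta$. If $N\ge1$ then $N\ge n_\delta/40$. If $N=0$ then $n_\delta<20$, and the bounds are trivial for large $C$.

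**The first candidate.** Attach to each pilot point from $F$ its latent component label. Removing from $\int\phi\,d\hat F$ the contribution of the points drawn from $G$ subtracts an element of the cone. What then remains of $\int\phi\,d(\hat F-\kappa^*\hat H)$ is centred and has second moment at most $2/N$.

By Markov's inequality, with probability at least $15/16$ we therefore have $\hat\kappa_0\ge\kappa^*$, and both empirical mean embeddings are within $8/\sqrt N$ of their means. A witness $f\ge0$ has nonnegative inner product with every element of the cone. Hence
$$-8/\sqrt N\le\hat Ff-\hat\kappa_0\hat Hf\le(1-\kappa^*)Gf-(\hat\kappa_0-\kappa^*)a+16/\sqrt N,$$
which proves (6).

**All candidates are upper bounds.** Condition on a pilot sample in $\mathcal E$. This fixes the grids. Consider a grid point $\kappa\le\kappa^*$, and define $\Psi$ with $\omega=\omega_J$. Since $(12/\theta)^\ell\le2^J$, Lemmas 5 and 6 show that $\hat\Psi-\langle\mu,q(\Gamma_\omega)\mu\rangle$ has root mean square at most $4\cdot2^{-J}$. So, except with probability $Cj^84^{-J}$,
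$$\tfrac23\Psi-j^{-4}\le\hat\Psi\le\tfrac43\Psi+j^{-4},\qquad H(1-\omega)\le j^{-6}.\tag{14}$$
There are $O(j^3)$ grid points for each $j$. For large $j_0$, (14) holds at all those with $\kappa\le\kappa^*$ with probability at least $0.95$. The total failure probability is now below $1/4$, and the rest of the proof is deterministic.

Proposition 3 gives $\bar\kappa\ge\kappa^*$. A candidate of the third kind with $\kappa\ge\kappa^*$ is clearly at least $\kappa^*$. If $\kappa<\kappa^*$ and $\hat\Psi\ge j^{-3}$, then Proposition 4 and (14) give
$$\hat\Psi\le\frac{4R}{3(\kappa^*-\kappa)}+4j^{-4}\le\frac{4R}{3(\kappa^*-\kappa)}+\frac{\hat\Psi}3.$$
Hence $\kappa+2R/\hat\Psi\ge\kappa^*$.

**Some candidate is accurate.** Given a witness, take
$$j=\max(j_0,\lceil\log_2(1/a)\rceil),\qquad i=\lfloor\log_2(1/s)\rfloor.$$
Then $j\asymp L$, $i\le j$, and $s^2\le4^{-i}<4s^2$. If $C_0j>N$, then (7) and (8) are trivial, because $s\le1$ and $aL\le1$. Otherwise $(i,j)$ is a scale and $\eta\le2s\sqrt u+u$, so Proposition 3 proves (7).

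For (8) it suffices to bound the error by $C(g+\eta/j^2)/a^2$. Proposition 3 does so if $j=j_0$, if $g\ge\eta$, or if $s\ge aj$. The bound is trivial if $u\ge a^2j^2$, since $\eta\ge u$. In the remaining case $a<2^{1-j}$, and
$$g<\eta,\qquad\rho\le4a^2j^2\le2^{-j}.$$
So this scale has a grid.

Proposition 3 gives $\bar\kappa-\kappa^*\le32\cdot4^i\eta$. Hence some grid point $\kappa\le\kappa^*$ satisfies $(\kappa^*-\kappa)s^2\le\eta/j^2$. At that point $M_\kappa f^2\le g+\eta/j^2$ and $\langle f,A_\kappa f\rangle\le9\eta$. Proposition 4 yields
$$\Psi\ge\frac{Ra^2}{g+10\eta/\ell^2}\ge\frac{a^2}{11\rho}\ge\frac1{44j^2}.$$
By (14), $\hat\Psi\ge\Psi/2\ge j^{-3}$. The point therefore produces a candidate, and
$$\kappa+2R/\hat\Psi\le\kappa^*+4(g+10\eta/\ell^2)/a^2.$$
Since $\ell\ge j/250$ for large $j_0$, this proves (8). ∎

## D Proof of Theorem 8

Use the witness (2). Bound (6) gives the first term of the minimum.

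For the second term, put $x=1/(a\sqrt{n_\delta L})$, and note that $g/s^2\le g/a^2\le2\beta/\alpha^2$. There are two cases.

- If $s^2\ge L/n_\delta$, the sampling terms in (7) and (8) are at most constant multiples of $\sqrt{L/n_\delta}/s$ and $s/(a^2\sqrt{n_\delta}L^{3/2})$ respectively. The smaller of these is at most their geometric mean, which is $x$.
- If $s^2<L/n_\delta$, the sampling terms in (8) total at most $2x^2$. The error never exceeds one, and $\min(1,x^2)\le x$.

If the spread is $B$, then $0\le f\le Ba$. Thus $s^2\le Ba^2$ and $g/a^2\le B\beta/\alpha$, and we apply (8).

In each bound we may replace $(a,L)$ by $(\alpha,L_\alpha)$. Indeed $a\ge\alpha/2$, and the functions $a^2\log(e/a)$ and $a\log^{3/2}(e/a)$ are increasing on $(0,1]$ up to constant factors. ∎

## E Proof of Theorem 9

**Lemma 12.** There are absolute constants $c_1,C_1>0$ such that for every $r\ge1$ there are distributions $\pi_0,\pi_1$ with the following properties. Their first $r$ moments agree, and their common mean is at most $C_1$. For $b\in\{0,1\}$, $\pi_b$ is supported on $[b,4r^2]$ and $\pi_b(\{b\})\ge c_1$.

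*Proof.* Consider
$$p(t)=t(t-1)(t-2)\,T_r\big(1-2(t-3)/r^2\big).$$
Its roots are simple. They are $0,1,2$ and $3+x_i$, where
$$x_i=r^2\sin^2\frac{(2i-1)\pi}{4r}\in[i^2/4,\,r^2],\qquad1\le i\le r.$$
Give each root the weight $w(t)=1/p'(t)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $r$.

At $t=0,1,2$ the Chebyshev factor lies in $[1,\cosh\sqrt{12}]$. So these three weights have absolute values between two positive constants, and $w(0)>0>w(1)$.

At $3+x_i$ the derivative of the Chebyshev factor has absolute value at least $x_i^{-1/2}$. So $|w(3+x_i)|\le x_i^{-5/2}$, and consequently $\sum_t(1+t)|w(t)|\le C$.

The positive and negative parts of $w$ have equal mass. Normalize them to obtain $\pi_0$ and $\pi_1$. ∎

*Proof of Theorem 9.* Let $d=\lfloor c_1/(8\alpha^2)\rfloor$, $\mathcal X=\{0,\dots,d\}$ and $r=\lceil4\log d\rceil$. Taking $\alpha_0$ small makes $d$ large. It suffices to treat the tolerance term and the sampling terms separately.

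**The tolerance term.** Let $H=\delta_1$ and $F=(\delta_0+\delta_1)/2$, where $\delta_x$ is a point mass. This pair has the two decompositions
$$(\kappa^*,G)=\big(\tfrac12,\ \delta_0\big)\qquad\text{and}\qquad(\kappa^*,G)=\Big(\frac12-\frac\beta{2\alpha},\ \frac{\alpha\delta_0+\beta\delta_1}{\alpha+\beta}\Big).$$
Both are separable with spread $2$, using $h=(\alpha+\beta)\mathbf 1_{\{1\}}$. Under one of them, the error is at least $\beta/(4\alpha)$ with probability at least $1/2$.

**Two priors.** Let $c_2=\min(1/400,1/C_1)$ and
$$\varepsilon=c_2\min\Big\{1,\ \max\Big(\sqrt{\frac d{nr^3}},\ \frac d{nr}\Big)\Big\}.$$
Let $H$ be uniform on $\{1,\dots,d\}$. Under hypothesis $b$, draw $t_1,\dots,t_d$ independently from $\pi_b$, and let $\bar t$ be their average. Put
$$w_0=1,\qquad w_i=\frac{1+\varepsilon t_i}d,\qquad F(\{i\})=\frac{w_i}{2+\varepsilon\bar t},\qquad\kappa^*=\frac{1+b\varepsilon}{2+\varepsilon\bar t}\le\frac23.$$
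Then $G=(F-\kappa^*H)/(1-\kappa^*)$ is a distribution that vanishes on $S=\{i\ge1:t_i=b\}$.

For large $d$, Chebyshev's inequality shows that with probability at least $0.99$,
$$|S|\ge c_1d/2\qquad\text{and}\qquad|\bar t-\mathbf Et_1|\le1/4.$$
On this event, $h=2\alpha(d/|S|)\mathbf 1_S$ satisfies $\|h\|\le1$, $Gh=\inf h=0$ and $Hh=2\alpha$. So the pair is separable with spread $B_0=4/c_1$.

On the same event, $\kappa^*$ is within $\varepsilon/12$ of $(1+b\varepsilon)/(2+\varepsilon\mathbf Et_1)$. These two centres differ by at least $\varepsilon/3$. An estimate with error below $\varepsilon/12$ therefore identifies $b$.

**The priors cannot be distinguished.** The sample from $H$ carries no information about $b$. Replace the sample from $F$ by independent Poisson counts with means $10nw_i$. Their total is at least $n$ with probability at least $0.99$, and in that case a random subsample of size $n$ is i.i.d. from $F$. The count at $0$ has the same law under both hypotheses.

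Put $\Lambda=10n/d$ and $x=4\Lambda\varepsilon r^2$. The other counts are i.i.d. Poisson mixtures $p_b$, whose mixing variables lie in $[\Lambda,\Lambda+x]$ and have $r$ matching moments. Our choice of $\varepsilon$ gives $x\le\max(\sqrt{\Lambda r},r)/10$, and so $x^2/(\Lambda+x)\le r/10$.

Let $P_\lambda$ be the Poisson law with mean $\lambda$, and take $\lambda=\Lambda+x$. We have the identity
$$\sum_{i\ge0}\frac{P_{\lambda-y}(i)P_{\lambda-y'}(i)}{P_\lambda(i)}=e^{yy'/\lambda}.$$
Integrate it against the difference of the two mixing laws, in both $y$ and $y'\in[0,x]$, and expand the exponential. The terms of order at most $r$ cancel, which leaves
$$\sum_{i\ge0}\frac{(p_0(i)-p_1(i))^2}{P_\lambda(i)}\le\sum_{l>r}\frac{(r/10)^l}{l!}\le3^{-r}.$$
The total variation distance between the two count vectors is thus at most $d\,3^{-r/2}\le1/d$.

Every test therefore errs with probability at least $(1-1/d)/2$ under one of the hypotheses. After subtracting the two exceptional probabilities of $0.01$, some admissible pair has error at least $\varepsilon/12$ with probability above $1/3$. Since $d\asymp\alpha^{-2}$ and $r\asymp L_\alpha$, the theorem follows. ∎
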